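# A Short Proof of the Mini-Batch Error Rate for Hamiltonian Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Franzese, Milios, Filippone and Michiardi showed that a Hamiltonian stochastic differential equation (SDE), simulated with integrators of weak order $p$ on randomly permuted mini-batches, has ergodic error $\mathcal O(\eta^{\min(p,2)})$ in the step size $\eta$. Their argument invokes a general order criterion for invariant measures, which rests on weak backward error analysis and long-time hypoelliptic estimates. We give a complete proof from textbook stochastic calculus. The local error follows from linearity of expectation, and the ergodic error from a single test function. One change of measure shows that this function exists and is smooth.

## 1 INTRODUCTION

Stochastic-gradient Hamiltonian samplers (Chen et al., 2014) approximate a posterior proportional to $e^{-U(\theta)}$ while reading only part of the data at each step. They discretize the SDE

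$$
dr=-\nabla U(\theta)\,dt-CM^{-1}r\,dt+\sqrt{2C}\,dw,\qquad d\theta=M^{-1}r\,dt. \tag{1}
$$

Here $r,\theta\in\mathbb R^d$, the friction $C$ is positive, $M$ is symmetric positive definite, and $w$ is a Brownian motion.

Franzese et al. (2021) view a pass through the mini-batches as an operator splitting and obtain the ergodic rate $\mathcal O(\eta^{\min(p,2)})$. They estimate the error of one pass by pairing each permutation with its reverse. They then reach infinite time through the criterion of Abdulle et al. (2014, 2015), where most of the work lies. That criterion builds on the expansion of Talay and Tubaro (1990), on backward error analysis, and on the long-time derivative estimates of Talay (2002) and Kopec (2015). Later studies of sampling without replacement (Paulin et al., 2025; Shaw and Whalley, 2025) prove Wasserstein bounds for particular integrators and strongly convex potentials.

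Our contribution is a short proof that uses none of these results. It has three parts.

1. Each mini-batch precedes any other with probability $1/2$. This gives the error of one pass.
2. If $f$ solves the Poisson equation for an observable $\phi$, and a pass lasts a time $h$, then stationarity applied to $f-\frac h2\phi$ gives the ergodic error.
3. Shifting a path of (1) by a cubic polynomial shows both that the SDE smooths and that it mixes. This gives $f$.

Each ingredient has a precedent. Cancellation under random ordering is used by Childs et al. (2019) and by Franzese et al. The Poisson approach to stationary bias is due to Mattingly et al. (2010), who work on the torus, and our test function is a two-term approximate inverse of the kind used by Leimkuhler et al. (2016). The cubic shift comes from Guillin and Wang (2012). The contraction argument is that of Hairer and Mattingly (2011), with a Lyapunov function as in Mattingly et al. (2002). What we add is their combination into a brief, self-contained proof.

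Section 2 gives the setting and Section 3 the results. The entire proof is in Appendices A.2, B.1 and B.2. Appendices B.3 and C only examine the hypotheses and the sharpness of the rate.

## 2 HAMILTONIAN SDES AND THE POISSON EQUATION

Write $z=(r,\theta)$. The generator of (1) is

$$
\mathcal L=-\nabla U\cdot\nabla_r+M^{-1}r\cdot\nabla_\theta-CM^{-1}r\cdot\nabla_r+C\Delta_r ,
$$

and its semigroup is $P_t=\exp(t\mathcal L)$. It is classical that the Gibbs distribution $\rho_{ss}\propto e^{-H}$, with $H=U+\frac12r\cdot M^{-1}r$, is stationary. We write $\mu(g)$ for $\int g\,d\mu$.

Let $C^k_{\rm pol}$ be the space of $C^k$ functions whose derivatives of orders $0,\dots,k$ have polynomial growth. The technical assumptions are collected in Appendix A.1. We need one fact about the long-time behavior of (1).

**Theorem 1.** *Let Assumption 1 hold and let $2\le k\le\infty$. If $\phi\in C^k_{\rm pol}$ and $\rho_{ss}(\phi)=0$, then $\mathcal Lf=\phi$ for some $f\in C^k_{\rm pol}$.*

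Statements of this kind go back to Talay (2002) and Kopec (2015). See Sun (2026) and Ye and Zhang (2026) for recent derivative estimates. A direct proof is given in Appendix A.2.

### 2.1 Numerical integrators

An integrator is a random map $\psi$ depending on a step size $\eta$, with fresh randomness at each use. Its transition operator is $\mathcal Ug(z)=\mathbb E\,g(\psi(z))$. For functions, $F_\eta=\mathcal O(\eta^k)$ means that

$$
|F_\eta(z)|\le A\,\eta^k(1+|z|)^s
$$

for all $z$ and all small $\eta$, with $A,s$ independent of both. An integrator has *weak order $p$* if, on each sufficiently smooth test function, its transition operator differs from the exact one by $\mathcal O(\eta^{p+1})$.

### 2.2 Ergodic errors

If the chain obtained by iterating $\psi$ has stationary distribution $\rho^\psi_{ss}$, its *ergodic error* is

$$
e(\psi,\phi)=\rho^\psi_{ss}(\phi)-\rho_{ss}(\phi).
$$

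We call the scheme *stable* if each moment of $\rho^\psi_{ss}$ stays bounded as $\eta\to0$.

*Remark:* Franzese et al. take the stationary distribution as given and leave stability implicit. A moment hypothesis is explicit in the version of the order criterion stated by Laurent and Vilmart (2020, Theorem 2.6). Appendix B.3 shows that the rate is false if stability is dropped, and proves stability for the SDE integrators considered by Franzese et al.

## 3 MINI-BATCHES IN RANDOM ORDER

Split the potential into $K$ mini-batch terms, $U=\sum_{i=1}^KU_i$. Let $K\mathcal L_i$ be the generator of (1) with $KU_i$ in place of $U$, so that $\sum_i\mathcal L_i=\mathcal L$. Let $\psi_i$ be an integrator of weak order $p\ge1$ for $K\mathcal L_i$, with transition operator $\mathcal U_i$.

One *pass* draws an independent uniform permutation $\pi$ of $\{1,\dots,K\}$ and applies

$$
\psi=\psi_{\pi_K}\circ\dots\circ\psi_{\pi_1}.
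$$

From now on $\mathcal U$ denotes the transition operator of a pass, and $\rho^\psi_{ss}$ is stationary for $\mathcal U$. The next two results are Theorems 2 and 3 of Franzese et al. (2021).

**Theorem 2.** *Under Assumptions 1–3,*

$$
\mathcal U\phi=\exp(\eta K\mathcal L)\phi+\mathcal O(K\eta^{p+1})+\mathcal O(K\eta^3).
$$

The proof is in Appendix B.1.

**Theorem 3.** *Under Assumptions 1–3, a stable scheme has ergodic error*

$$
e(\psi,\phi)=\mathcal O(\eta^{\min(p,2)}).
$$

*More precisely, without assuming stability, there are constants $A,s$ such that for all small $\eta$, every stationary distribution with a finite moment of order $s$ satisfies*

$$
|e(\psi,\phi)|\le A\,\eta^{\min(p,2)}\int(1+|z|)^s\,d\rho^\psi_{ss}. \tag{2}
$$

The proof is in Appendix B.2. It requires no convexity of $U$, no uniqueness of $\rho^\psi_{ss}$, and no smoothness of the maps $\psi_i$.

**On the constants.** As in the original analysis, $K$ is fixed while $\eta\to0$, and the constants may depend on $K$. This dependence cannot be removed. In the example of Appendix C, with exact integrators, the leading local error is proportional to $K^2\eta^3$ and the ergodic error is $-K\eta^2/6+\mathcal O(\eta^3)$. The example also shows that the exponent $2$ is sharp.

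## 4 CONCLUSIONS

The mini-batch rate needs no general theory of order conditions. A randomly ordered pass agrees with the exact dynamics to order $\min(p,2)$, and one test function carries this agreement over to the stationary distribution. The permutation enters only through the relative order of pairs. The proof therefore covers any random order in which each batch precedes each other batch with probability $1/2$.

## A DERIVATIONS FOR SECTION 2

Throughout the appendices, $h=K\eta$ and $q=\min(p,2)$. The letters $A,c$ denote positive constants that may change from line to line.

### A.1 Technical assumptions

**Assumption 1.** Each $U_i$ is smooth, with bounded derivatives of every order at least two. Moreover, $\theta\cdot\nabla U(\theta)\ge R_1|\theta|^2-R_2$ for some $R_1,R_2>0$.

**Assumption 2.** For some $6\le l\le\infty$, the weak-order estimate $\mathcal U_ig=\exp(h\mathcal L_i)g+\mathcal O(\eta^{p+1})$ holds for every $i$ and every $g\in C^l_{\rm pol}$. The observable $\phi$ belongs to $C^{l+4}_{\rm pol}$.

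**Assumption 3.** We have $|\psi_i(z)-z|\le\xi\,(1+|z|)\sqrt\eta$, where each moment of the random variable $\xi$ is bounded uniformly in $z$ and $\eta$.

These make precise the assumptions of Franzese et al., who leave the degree of smoothness of $\phi$ unspecified. Their bound on derivatives must start at order two, since the growth condition excludes a bounded gradient. In the proofs of the theorems, regularity of the individual $U_i$ serves only to expand and multiply the operators $\exp(h\mathcal L_i)$, as the original proof also does.

### A.2 Proof of Theorem 1

We show that $f=-\int_0^\infty P_t\phi\,dt$ converges together with its derivatives.

**A Lyapunov function.** Let $V=a+H+\varepsilon\,(\theta\cdot r+\frac C2|\theta|^2)$. Direct computation gives

$$
\mathcal LV=C\operatorname{tr}M^{-1}-C|M^{-1}r|^2+\varepsilon\,(r\cdot M^{-1}r-\theta\cdot\nabla U).
$$

Assumption 1 implies $c|\theta|^2-A\le U\le A(1+|\theta|^2)$. For small $\varepsilon$ and large $a$, the function $V$ is therefore at least $1$, is comparable to $1+|z|^2$, and satisfies $\mathcal LV\le A-cV$. Since $|\nabla_rV|^2\le AV$, every positive integer power $W=V^m$ satisfies

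$$
\mathcal LW\le A-cW,\qquad\text{and hence}\qquad P_tW\le e^{-ct}W+b \tag{3}
$$

for a constant $b>0$. Fix $m$ such that $|\phi|\le AW$.

**A change of measure.** Let $z(t)=(r(t),\theta(t))$ solve (1) from $z$. For $v\in\mathbb R^{2d}$, let $x_v(t)$ be the $\mathbb R^d$-valued cubic polynomial for which $(M\dot x_v,x_v)$ equals $v$ at $t=0$ and vanishes at $t=1$. It is linear in $v$.

The path $z(t)+(M\dot x_v,x_v)$ starts at $z+v$ and ends at $z(1)$. It solves (1) with $dw$ replaced by $dw+u_v\,dt$, where

$$
\sqrt{2C}\,u_v=M\ddot x_v+C\dot x_v+\nabla U(\theta+x_v)-\nabla U(\theta).
$$

As $|u_v|\le A|v|$, Girsanov's theorem gives, for every measurable $g$ of polynomial growth,

$$
P_1g(z+v)=\mathbb E\big[g(z(1))D_v\big],\qquad
D_v=\exp\Big(-\int_0^1u_v\cdot dw-\frac12\int_0^1|u_v|^2dt\Big). \tag{4}
$$

**Smoothing.** Every $v$-derivative of $u_v$ of positive order is bounded by a deterministic constant. By the Burkholder–Davis–Gundy inequality, $v\mapsto\log D_v$ is thus smooth in $L^n$ for each finite $n$. Also $\mathbb ED_v^n\le e^{An^2|v|^2}$. The chain rule and Hölder's inequality then show that $v\mapsto D_v$ is smooth in $L^2$, with each derivative at $v=0$ bounded independently of $z$. Differentiating (4) at $v=0$ and applying Cauchy–Schwarz yields

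$$
|\partial^\alpha P_1g|\le A_\alpha\,\big(P_1(g^2)\big)^{1/2}\qquad\text{for every multi-index }\alpha. \tag{5}
$$

**Mixing.** For a pair $z,\ z'=z+v$, put $S=W(z)+W(z')\ge2$ and $\delta=\mathbb E\min(D_v,1)$. Then $\mathbb E|D_v-1|=2-2\delta$, and Jensen's inequality gives

$$
\delta\ge e^{-\mathbb E|\log D_v|}\ge e^{-A(|v|+|v|^2)}.
$$

Let $\gamma=e^{-c}$, with $c$ from (3). Choose $B>0$ so large that

$$
2B\delta+\tfrac{1-\gamma}2S\ge2b\qquad\text{for all }z,z'.
$$

This is possible because the second term suffices outside a bounded set of pairs, and $\delta$ is bounded away from zero on that set. Define

$$
[g]=\sup_{z,z'}\frac{|g(z)-g(z')|}{2B+S}.
$$

If $[g]\le1$, the closed intervals with center $g(y)$ and radius $B+W(y)$ meet pairwise, so they share a point $\kappa$. By (4) and (3),

$$
\begin{aligned}
|P_1g(z')-P_1g(z)|&=\big|\mathbb E\big[(g(z(1))-\kappa)(D_v-1)\big]\big|\\
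&\le B\,\mathbb E|D_v-1|+P_1W(z)+P_1W(z')\\
&\le 2B-2B\delta+\gamma S+2b\ \le\ 2B+\tfrac{1+\gamma}2S .
\end{aligned}
$$

Since $S\ge2$, this proves $[P_1g]\le\lambda[g]$ with $\lambda=\frac{2B+1+\gamma}{2B+2}<1$. By (3), $[P_t\phi]$ is bounded for $t\le1$, so $[P_t\phi]\le A\lambda^t$ for all $t$. Averaging over $z'\sim\rho_{ss}$, and using $\rho_{ss}(P_t\phi)=0$ and $\rho_{ss}(W)<\infty$, we get

$$
|P_t\phi|\le A\lambda^tW. \tag{6}
$$

**Conclusion.** For $t\ge1$, apply (5) to $g=P_{t-1}\phi$. By (6), and by (3) for $W^2$,

$$
|\partial^\alpha P_t\phi|\le A_\alpha\lambda^tW.
$$

For $t\le1$, Grönwall's lemma bounds each derivative of $z\mapsto z(t)$ by a deterministic constant, because the noise is additive and the drift has bounded derivatives. So for $|\alpha|\le k$, the function $\partial^\alpha P_t\phi$ has polynomial growth uniformly in $t\le1$.

Hence $f=-\int_0^\infty P_t\phi\,dt$ lies in $C^k_{\rm pol}$. Finally, $P_tf-f=\int_0^tP_\tau\phi\,d\tau$. Dividing by $t$ and letting $t\to0$ gives $\mathcal Lf=\phi$. ∎

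## B DERIVATIONS FOR SECTION 3

### B.1 Proof of Theorem 2

Let $\mathcal A$ be $\mathcal L$ or one of the $\mathcal L_i$. Its SDE has Lipschitz coefficients, so three applications of Dynkin's formula give

$$
\exp(h\mathcal A)g=g+h\mathcal Ag+\tfrac{h^2}2\mathcal A^2g+\mathcal O(\eta^3),\qquad g\in C^6_{\rm pol}. \tag{7}
$$

By Assumption 2,

$$
\mathcal U_ig=g+h\mathcal L_ig+\tfrac{h^2}2\mathcal L_i^2g+\mathcal O(\eta^{q+1}),\qquad g\in C^l_{\rm pol}. \tag{8}
$$

Assumption 3 gives $\mathbb E(1+|\psi_i(z)|)^s\le A_s(1+|z|)^s$, so each $\mathcal U_i$ preserves the order of a remainder.

Given $\pi$, the transition operator of a pass is $\mathcal U_{\pi_1}\cdots\,\mathcal U_{\pi_K}$ by the Markov property. Apply the factors to $\phi$ one at a time, discarding powers of $h$ above the second. This uses (8) only on the functions $\phi$, $\mathcal L_j\phi$ and $\mathcal L_i\mathcal L_j\phi$, all in $C^l_{\rm pol}$, and gives

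$$
\phi+h\sum_i\mathcal L_i\phi+h^2\Big(\frac12\sum_i\mathcal L_i^2+\sum_{i\ne j}\mathbf 1\{i\text{ precedes }j\}\,\mathcal L_i\mathcal L_j\Big)\phi+\mathcal O(\eta^{q+1}).
$$

Each indicator has mean $1/2$, so the bracket has mean $\frac12\mathcal L^2$. Thus

$$
\mathcal U\phi=\phi+h\mathcal L\phi+\tfrac{h^2}2\mathcal L^2\phi+\mathcal O(\eta^{q+1})\qquad\text{for every }\phi\in C^{l+4}_{\rm pol}. \tag{9}
$$

Comparison with (7) proves the theorem. ∎

### B.2 Proof of Theorem 3

Subtract a constant so that $\rho_{ss}(\phi)=0$. Theorem 1 gives $f\in C^{l+4}_{\rm pol}$ with $\mathcal Lf=\phi$. By (9),

$$
\mathcal Uf-f=h\phi+\tfrac{h^2}2\mathcal L\phi+\mathcal O(\eta^{q+1}),\qquad
\mathcal U\phi-\phi=h\mathcal L\phi+\mathcal O(\eta^2).
$$

Therefore

$$
(\mathcal U-\mathcal I)\big(f-\tfrac h2\phi\big)=h\phi+\mathcal O(\eta^{q+1}).
$$

Choose $s$ at least as large as the growth exponents of $f$, $\phi$ and this remainder, and integrate against $\rho^\psi_{ss}$. The left side vanishes by stationarity. Dividing by $h$ gives (2). ∎

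### B.3 On stability

**The usual integrators are stable.** Let $\beta_i$ be the drift of $\mathcal L_i$. Suppose that Assumption 1 holds and that

$$
\psi_i(z)=z+h\beta_i(z)+\sqrt\eta\,\zeta+\eta^{3/2}(1+|z|)\,\zeta', \tag{10}
$$

where $\mathbb E\zeta=0$ and each moment of $\zeta,\zeta'$ is bounded uniformly in $z$ and $\eta$. This covers the exact flow and the leapfrog, Lie–Trotter, symmetric and third-order integrators used by Franzese et al. Indeed, since $\nabla U_i$ is Lipschitz, each differs from an Euler–Maruyama step by a term of the last type in (10).

The $\beta_i$ are Lipschitz, so a whole pass also has the form (10), with the drift $\sum_i\beta_i$ of $\mathcal L$. In particular, its increment has $L^n$ norm at most $A_n(\sqrt\eta+\eta|z|)$. For any $m\ge1$, the function $W=V^m$ satisfies $|\nabla^jW|\le A(1+|z|)^{2m-j}$ for $j=1,2$. Taylor's formula and (3) give, for small $\eta$,

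$$
\mathcal UW\le W+h\mathcal LW+A\eta^{3/2}W+A\eta V^{m-1}\le(1-c\eta)W+A\eta. \tag{11}
$$

Hence $\limsup_n\mathcal U^nW\le A/c$ pointwise. Any stationary $\mu$ satisfies $\mu(\min(W,N))\le\mu(\min(\mathcal U^nW,N))$. Letting $n\to\infty$ and then $N\to\infty$ gives $\mu(W)\le A/c$, which is stability.

**Stability cannot be dropped.** Take $K=d=1$ and $U=\theta^2/2$, and choose a point $z_*$ with $|z_*|=2/\eta$. Let $\psi$ be the exact step, except that it sends the unit ball around $z_*$ to $z_*$. For $\eta\le1$ we have $\eta|z|\ge1$ on that ball, so Assumptions 1–3 hold for every $p$.

The exact chain visits every ball almost surely, so the modified chain is absorbed at $z_*$ from every starting point. It is thus ergodic, with $\rho^\psi_{ss}=\delta_{z_*}$, and yet $e(\psi,|z|^2)\to\infty$ as $\eta\to0$.

## C TOY EXAMPLE

Let $d=M=C=1$ and let $K$ be even. Take $KU_i=(1+\sigma_i)\theta^2/2$, with signs $\sigma_i=\pm1$ summing to zero, and use exact integrators. The chain is Feller and satisfies (11), so it has a stationary distribution and is stable. We restrict all operators to the finite-dimensional space of polynomials of degree at most two.

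Let $\sigma(t)$ be the sign in use at time $t\in[0,h]$, and put $Y(t)=\int_0^t\sigma$. Then $Y(0)=Y(h)=0$ and $\mathbb EY(t)=0$. The path $Y$ is piecewise linear with slopes $\pm1$, and $\mathbb EY(k\eta)^2=\eta^2k(K-k)/(K-1)$. It follows that

$$
\int_0^h\mathbb EY^2\,dt=\eta^3\Big(\sum_{k=0}^K\frac{k(K-k)}{K-1}-\frac K6\Big)=\frac{K^2\eta^3}6 .
$$

Replacing $r$ by $r+Y(t)\theta$ changes neither end of the pass. In the new variables the generator is

$$
\mathcal L+Y\big((\theta+r)\partial_r-\theta\partial_\theta\big)-Y^2\,\theta\partial_r .
$$

Since $|Y|\le h$ and $\mathbb EY=0$, Duhamel's formula gives

$$
\mathcal U=\exp(h\mathcal L)-\frac{K^2\eta^3}6\,\theta\partial_r+\mathcal O(\eta^4).
$$

For $\phi=\theta^2-1$, the Poisson equation is solved by $f=-(r^2/2+\theta r+\theta^2)$. Therefore

$$
(\mathcal U-\mathcal I)\Big(f-\frac h2\phi+\frac{h^2}{12}\mathcal L\phi\Big)=h\phi+\frac{K^2\eta^3}6\,\theta(\theta+r)+\mathcal O(\eta^4).
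$$

Integrate against $\rho^\psi_{ss}$. By Theorem 3, the mean of $\theta(\theta+r)$ is $1+\mathcal O(\eta^2)$, so

$$
e(\psi,\theta^2)=-\frac{K\eta^2}6+\mathcal O(\eta^3).
$$
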